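# Price neutrality of paradoxical-bid rules in large day-ahead electricity markets with independent private values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the treatment of paradoxically accepted and rejected block bids affects a day-ahead market once bidders adapt their prices to it. The market has one zone, a fixed number of periods, and $n$ risk-neutral participants from finitely many classes, with known quantities and independent, smoothly distributed private values. It also has elastic price-taking curves of size $n$ and Gaussian demand noise of size $\sqrt n$. On truthful bids, the European and Turkish rules can yield expected prices that differ at order $1/n$. We prove that this difference disappears in every Bayes–Nash equilibrium, and we compute the common price coefficient. The result holds for the two rules as they stand when all blocks are supply bids without side constraints. For general blocks and arbitrary uplift budgets, it holds when each participant's lost opportunity is capped at order $1/n$. It also holds for unconstrained surplus maximization with marginal or convex hull prices. When each participant holds one block, we determine the exact leading term of the smallest surplus loss attainable with uniform prices and vanishing uplift.

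*Keywords:* OR in energy, Day-ahead electricity market clearing problem, Uplift payments, Bayes–Nash equilibrium

## 1. Introduction

In this study, we ask what a market operator (MO) achieves by choosing one pricing rule over another in a day-ahead electricity market (DAM). Since block bids are indivisible, the MO may have to accept a bid that makes a loss or reject one that would make a profit. European DAMs forbid these paradoxically accepted bids (PABs). The Turkish design forbids paradoxically rejected bids (PRBs) and compensates PABs with uplift payments.

Ceyhan et al. (2022) place both designs in one model, **(SMILP-GU)**, which maximizes the surplus under budgets on the total loss and the total missed surplus. Following Martin et al. (2014) and Madani & Van Vyve (2015), they solve the European case by Benders decomposition. Ceyhan et al. (2026) examine the trade-offs between efficiency and equity in these auctions. The main alternatives keep the surplus-maximizing allocation and settle it at marginal prices (O'Neill et al., 2005) or convex hull prices (Gribik et al., 2007). These models take the bids as given.

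Less is known when the bids respond to the rule. Sioshansi & Nicholson (2011) find conditions for the cost equivalence of two commitment designs in a single-period duopoly. Duggan & Sioshansi (2019) show that the equivalence can fail with more firms. In the simulations of Byers & Eldridge (2023), strategic bidding reverses the ranking of two pricing schemes. For large non-convex markets, Hübner (2026) bounds the distribution of the duality gap, and Milgrom & Watt (2026) design mechanisms that are approximately efficient and approximately truthful.

Auction theory provides related results. Revenue equivalence (Myerson, 1981) compares mechanisms that have the same allocation, whereas DAM rules change the allocation. Bali & Jackson (2002) prove an asymptotic version for single-object auctions. Rustichini et al. (1994) find the orders of misreporting and inefficiency in double auctions for one good. To our knowledge, no earlier result determines the equilibrium prices of DAM rules at the order at which these rules differ.

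That order is $1/n$ in a market with $n$ participants. It matters because the price applies to a volume of order $n$. Under the assumptions of Section 2, we obtain three results.

1. Uniform prices, vanishing total uplift and vanishing total surplus loss determine the expected equilibrium prices up to $o(1/n)$. They determine the total expected volume and profit of each class of bidders up to $o(1)$ (Theorem 1).
2. Every equilibrium of the rules above has these properties, so all of them give the same expected prices and profits to this precision (Theorem 2). For general budgets, and for the European and Turkish rules with demand blocks or side constraints, we require a cap on individual lost opportunities.
3. With one block per participant, the smallest equilibrium surplus loss under uniform prices and vanishing uplift is $(\Gamma^*+o(1))/n$, for an explicit $\Gamma^*>0$ (Theorem 3).

The paper proceeds as follows. Section 2 presents the market and Section 3 the clearing rules. We prove the neutrality of prices in Section 4, study the surplus in Section 5, and conclude in Section 6.

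## 2. Surplus maximization problem with private bid prices

### 2.1. Bids and participants

Sets and parameters:

- $T$: the fixed number of periods.
- $n_k=\lambda_kn$: the number of participants in class $k$. There are finitely many classes, with fixed shares $\lambda_k>0$. We write $i\in k$, and index class data by either $i$ or $k$.
- $Q_k\in\mathbb R^{T\times d_k}$: the known quantities of the $d_k$ bids of a participant, negative for supply.
- $Y_k\subseteq\{0,1\}^{d_k}$: the admissible *selections* of bids, including $0$ and at least one other. Links and exclusive groups may restrict the block coordinates. Hourly coordinates are unrestricted and may also be accepted fractionally.
- $v_i\in\mathbb R^{d_k}$: the private values of the bids, that is, true limit prices times total quantities.
- $nS(\pi)$, with $S(\pi)=(S_t(\pi_t))_t$: the net supply of the price-taking hourly curves.
- $\sqrt n\,\xi$: a random inelastic demand, unknown when bids are submitted.

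Let $V_k(a)=\max_{z\in Y_k}z\cdot a$, and let $z_k(a)$ be the first maximizer in a fixed order. The *margin* $g_k(a)$ is the difference between the values of the best and the second-best selection. Let $\nabla G=S$, and let $\bar\pi$ minimize $G(\pi)+\sum_k\lambda_k\mathbb EV_k(v-Q_k^\top\pi)$, where $v$ is drawn from class $k$.

We assume the following throughout.

- **(A1)** The $v_i$ are independent. Class $k$ has a positive $C^1$ density $f_k$ with finite variance and bounded score $\psi_k=-\nabla\log f_k$.
- **(A2)** The difference quotients of each $S_t$ lie between two positive constants, and $S$ is $C^2$ near $\bar\pi$.
- **(A3)** $\xi$ is a centered nondegenerate Gaussian vector, independent of the values.
- **(A4)** Distinct selections $z\in Y_k$ have distinct quantities $Q_kz$.

Any distribution with finite variance satisfies (A1) after adding arbitrarily small independent logistic noise. Assumption (A2) admits piece-wise linear curves without a breakpoint at $\bar\pi$.

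Below, $c$ and $K$ are positive constants that do not depend on $n$ and may change from line to line. The $L^p$ norm is $\|\cdot\|_p$, and $\psi_i=\psi_k(v_i)$. Assumption (A1) gives

$$\mathbb E\,\nabla U(v_i)=\mathbb E[\psi_iU(v_i)]\quad\text{for every Lipschitz }U,\tag{1}$$

$$\mathbb P\big(g_k(v_i-p)\le x\big)\le Kx\quad\text{for all }p\text{ and }x>0.\tag{2}$$

Equation (1) is integration by parts, and it implies $\mathbb E\psi_i=0$. Inequality (2) holds because the density $\varphi$ of each $(z-z')\cdot v_i$, $z\ne z'$, satisfies $|\varphi'|\le K\varphi$ and is therefore bounded.

### 2.2. Problem formulation

An allocation $y=(y_i)$ has a *marginal price* $\pi^y$, defined by the balance equation

$$nS(\pi^y)=\sqrt n\,\xi+\sum_iQ_iy_i .$$

Let $G^*$ be the convex conjugate of $G$. For reported values $w$, the market surplus and the dual function are

$$W_w(y)=\sum_iw_i\cdot y_i-nG^*(S(\pi^y)),\qquad D_w(\pi)=nG(\pi)-\sqrt n\,\xi\cdot\pi+\sum_iV_i(w_i-Q_i^\top\pi).$$

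The *regret*, or lost opportunity, of participant $i$ at $\pi$ is

$$\rho_i=V_i(w_i-Q_i^\top\pi)-y_i\cdot(w_i-Q_i^\top\pi).$$

We call it the *true* regret when $w_i$ is replaced by $v_i$. Direct substitution gives

$$D_w(\pi)-W_w(y)=\sum_i\rho_i+n\big[G(\pi)-G(\pi^y)-S(\pi^y)\cdot(\pi-\pi^y)\big].\tag{3}$$

The bracket lies between $c|\pi-\pi^y|^2$ and $K|\pi-\pi^y|^2$.

Let $W^*(w)$ be the maximum surplus. Let $W^c(w)=\min D_w$ be the value of the relaxation $y_i\in\operatorname{conv}Y_i$. The minimizer $\pi^c(w)$ is the convex hull price. A relaxed optimum $y^c(w)$ has marginal price $\pi^c(w)$ and zero regrets.

**Lemma 1.** *The following hold for all $w$ and $\xi$.*

*(i) If every $y_i$ is a convex combination of selections with regret at most $r$ at $\pi^y$, then $|\pi^y-\pi^c(w)|\le Kr$.*

*(ii) An additional demand $e$ moves $\pi^c(w)$ by at most $K|e|/n$. Removing one participant or changing its report moves $\pi^c(w)$ by at most $K/n$.*

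*(iii) $0\le W^c(w)-W^*(w)\le K/n$.*

*Proof. Part 1.* We argue as for Hoffman's (1952) error bound. Let $\Delta=\pi^y-\pi^c(w)$. Each $y_i-y_i^c(w)$ is a convex combination of differences $z-z'$, where $z$ has regret at most $r$ at $\pi^y$ and $z'$ is optimal at $\pi^c(w)$. Subtracting the two optimality inequalities gives $e\cdot\Delta\le r$ for $e=Q_i(z-z')$.

By balance, $S(\pi^y)-S(\pi^c(w))$ is a nonnegative combination of such vectors $e$. By Carathéodory's theorem, they can be taken linearly independent. They come from a fixed finite set, so their coefficients sum to at most $K|\Delta|$. Taking the inner product with $\Delta$ gives $c|\Delta|^2\le Kr|\Delta|$.

*Part 2.* The function $D_w$ is $cn$-strongly convex. The changes in (ii) add a function with Lipschitz constant $|e|$ or $K$, respectively.

*Part 3.* By the Shapley–Folkman lemma, some relaxed optimum assigns a selection to all but at most $T$ participants. Give each of the others a selection with zero regret at $\pi^c(w)$. The marginal price moves by at most $K/n$, and (3) at $\pi^c(w)$ gives (iii). ∎

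### 2.3. The competitive benchmark

From now on, $\pi^c$, $y^c$, $W^c$ and $W^*$ without arguments refer to the true values. For $i\in k$, put $z_i=z_k(v_i-Q_k^\top\bar\pi)$ and define

$$\bar z_k=\mathbb Ez_i,\qquad M_k=\mathbb E[\psi_iz_i^\top],\qquad H=S'(\bar\pi),\qquad A=H+\sum_k\lambda_kQ_kM_kQ_k^\top,$$

$$h_k=\tfrac12\,\mathbb E\big[\psi_i\,(Q_kz_i)^\top A^{-1}(Q_kz_i)\big].$$

Differentiating the density shows that $M_k$ is the Hessian of the convex function $p\mapsto\mathbb EV_k(v_i-p)$ at $Q_k^\top\bar\pi$. Hence $A$, the slope of the expected net supply, is positive definite. We also use

$$m_k(y)=\sum_{i\in k}\mathbb E(y_i-y_i^c),\qquad \Theta_k=\sum_{i\in k}\mathbb E\big[\psi_iV_k(v_i-Q_k^\top\pi^c)\big],$$

$$L=A^{-1}\Big(\frac{\xi}{\sqrt n}+\frac1n\sum_iQ_i(z_i-\bar z_i)\Big).$$

The next lemma collects the required expansions. Its proof is in Appendix A.

**Lemma 2.** *(i) $\|\pi^c-\bar\pi\|_4=O(n^{-1/2})$ and $\|\pi^c-\bar\pi-L\|_2=o(n^{-1/2})$.*

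*(ii) If $|\Pi(\xi,v)-\pi^c|\le K/n$, then, uniformly for bounded $e$,*
$$\mathbb E\big[\Pi(\xi+e/\sqrt n,v)-\Pi(\xi,v)\big]=A^{-1}e/n+o(1/n).$$

*(iii) Let $R$ be any random vector in $\mathbb R^{d_k}$ with $\|R\|_2=o(n^{-1/2})$. Put $\Delta_i=V_k(v_i-Q_k^\top\pi^c-R)-V_k(v_i-Q_k^\top\pi^c)$. Then $\mathbb E\sum_{i\in k}|\Delta_i+z_i\cdot R|\to0$, and*
$$\sum_{i\in k}\mathbb E\Delta_i=-n_k\bar z_k\cdot\mathbb ER+o(1),\qquad\sum_{i\in k}\mathbb E[\psi_i\Delta_i]=-n_kM_k\mathbb ER+o(1).$$

*(iv) If a random, possibly relaxed, allocation has $\|\pi^y-\pi^c\|_2=o(n^{-1/2})$, then*
$$\sum_kQ_km_k(y)=nH\,\mathbb E(\pi^y-\pi^c)+o(1).$$

We next compute the benchmark volumes up to $o(1)$, allowing a small shift of the values for later use. For fixed vectors $s=(s_k)$, let $y^{c,s}$ and $\pi^{c,s}$ solve the relaxation with values $v_i-s_k/n$.

**Lemma 3.** *We have $|\pi^{c,s}-\pi^c|\le K/n$ and*

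$$\sum_{i\in k}\mathbb Ey_i^{c,s}=\Theta_k+\lambda_kh_k-\lambda_kM_k\big(s_k+nQ_k^\top\mathbb E(\pi^{c,s}-\pi^c)\big)+o(1).$$

*Proof.* The first claim follows from Lemma 1(i). Consider the shifted relaxation without participant $i$ and with additional demand $e$. Let $\Omega_i(e)$ be its value and $\Pi_i(e)=-\nabla\Omega_i(e)$ its price. With $e_i=Q_ky_i^{c,s}$ we have $\pi^{c,s}=\Pi_i(e_i)$, and therefore

$$W^c(v-s/n)-\Omega_i(0)=V_k(v_i-s_k/n-Q_k^\top\pi^{c,s})+J_i(e_i),\tag{4}$$

where

$$J_i(e)=\int_0^1e\cdot\big(\Pi_i(e)-\Pi_i(\theta e)\big)\,d\theta .$$

The left side of (4) is convex and Lipschitz in $v_i$, with subgradient $y_i^{c,s}$. By (1), $\mathbb Ey_i^{c,s}$ is the expectation of $\psi_i$ times the right side.

For bounded $e$, Lemmas 1(ii) and 2(ii) give

$$|J_i(e)|\le K/n,\qquad \mathbb EJ_i(e)=\frac{e^\top A^{-1}e}{2n}+o(1/n).$$

The function $J_i$ is independent of $v_i$. By (2) and Lemma 2(i), $e_i=Q_kz_i$ with probability $1-o(1)$. Hence $\mathbb E[\psi_iJ_i(e_i)]=h_k/n+o(1/n)$. Sum over $i\in k$, and apply Lemma 2(iii) with $R=s_k/n+Q_k^\top(\pi^{c,s}-\pi^c)$. ∎

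## 3. Clearing rules under pricing constraints

A *clearing rule* maps $(w,\xi)$ measurably to a feasible allocation $y$, a price $\pi$ and uplifts $\tau_i$. Participant $i$ maximizes the expectation of

$$u_i=y_i\cdot(v_i-Q_i^\top\pi)+\tau_i .$$

The set of permitted reports is arbitrary, provided that it contains a point within $1/n$ of every value $v$ with $|v|\le n$. An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed or asymmetric. Games with independent types, finite action sets and integrably bounded payoffs have one (Balder, 1988). Thus the rules below have equilibria on every finite price grid.

**Definition 1 (Regular rule).** *A sequence of rules is regular if, for a constant $C$ and all $w$ and $\xi$:*

- **(R1)** *$|\pi-\pi^y|\le C/n$, and the mean of $\pi-\pi^y$ over $\xi$ has norm at most $Cn^{-3/2}$.*
- **(R2)** *Each $y_i$ is a convex combination of selections with regret at most $C/n$ at $\pi$.*
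- **(R3)** *$0\le\tau_i\le\rho_i$, where $\rho_i$ is the regret at $\pi$ under the report.*
- **(R4)** *The price is unchanged when $w_i$ is replaced by $w_i'$, if both reports have the same best selection at $\pi$, with margins above $C/n$.*

Condition (R3) allows the MO to compensate losses, missed surpluses, both, or neither.

The *loss* of a participant is its largest gain at $\pi$ from moving to an admissible subset of its accepted blocks. Its *missed surplus* is defined likewise with supersets. Without side constraints, these are the usual sums over its PABs and PRBs.

The problem **(SMILP-GU)** maximizes $W_w(y)$ with $\pi=\pi^y$, subject to zero regret on hourly bids and to budgets on the total loss and the total missed surplus. The budgets $(0,\infty)$ give the European rule **(SMILP-NoPAB)**. The budgets $(\infty,0)$ give the Turkish rule **(SMILP-NoPRB)**. We keep the names of Ceyhan et al. (2022), although our objective is nonlinear. Ties are broken lexicographically.

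**Proposition 1.** *With any uplifts satisfying (R3), the following rules are regular.*

*(a) Unconstrained surplus maximization, with marginal prices or with convex hull prices.*

*(b) **(SMILP-GU)** with any budgets and the additional caps $\rho_i\le C_0/n$, for a sufficiently large constant $C_0$. If this problem is infeasible, rule (a) with marginal prices is used. It is always feasible for the European and Turkish budgets.*

*(c) **(SMILP-NoPAB)** and **(SMILP-NoPRB)** without caps, if all blocks are supply bids without links or exclusive groups.*

*Proof. Part 1.* By (A2), there is a constant $K_0$ with the following property. If a change of $y_i$ gains $\gamma$ for participant $i$ at the fixed price $\pi^y$, then it increases $W_w$ by at least $\gamma-K_0/n$.

An unconstrained optimum therefore has regrets at most $K_0/n$. First-order conditions give zero regret on its hourly bids. So (a) with marginal prices is (b) with infinite budgets.

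In (b), an hourly bid is fractional only if it is at-the-money. Each $y_i$ is thus a mixture of selections with regret $\rho_i$, which proves (R2). Condition (R1) is trivial for marginal prices.

For feasibility, maximize $W_w(y)$ minus a penalty of $K_0/n$ per accepted block. A positive loss would allow an improvement, and all regrets are at most $(1+\max_kd_k)K_0/n$. A reward in place of the penalty eliminates missed surpluses.

*Part 2.* We verify (R4) for (b). Let $z$ be the common best selection of $w_i$ and $w_i'$. By Lemma 1, every allocation feasible for either capped problem has its price within $K/n$ of $\pi$. If $C$ is large, then $z$ is the only selection with regret at most $C_0/n$ at such a price. Hence $y_i=z$, and $i$ has no regret, loss or missed surplus under either report.

The two feasible sets therefore coincide, and the objectives differ by a constant on them. The same holds for the fallback problem. The outcome is unchanged.

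*Part 3.* For (c), we use the price monotonicity behind the price-based cuts of Ceyhan et al. (2022). Take a vertex of the set of relaxed optima. It has at most $T$ fractional bids, all at-the-money. Reject the fractional blocks and re-optimize the hourly bids. By (3), this loses at most $K/n$ of surplus.

Hourly net supply in each period increases strictly with that period's price. Removing block supply therefore lowers no price, and the result has no PAB. Accepting the fractional blocks instead raises no price and leaves no PRB.

Every optimum of either uncapped problem is thus within $K/n$ of $W^c(w)$. By (3), its regrets at $\pi^c(w)$ and its distance $|\pi^y-\pi^c(w)|$ are at most $K/n$. It satisfies the caps when $C_0$ is large, so the rule coincides with (b).

*Part 4.* For convex hull prices, Part 1 and Lemma 1(i) give (R2) and the first half of (R1). The change in (R4) leaves $D_w$ unchanged near its minimizer up to a constant, so (R4) holds.

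As a function of $\xi$, the gap $W^c(w)-W^*(w)$ has gradient $\sqrt n(\pi^y-\pi^c(w))$ almost everywhere. It is locally Lipschitz and bounded by $K/n$. Gaussian integration by parts bounds the mean of its gradient by $K/n$, which completes (R1). ∎

## 4. Price neutrality

### 4.1. Prices implied by incentives

The envelope argument of Myerson (1981) ties a bidder's acceptance probability to its profit. Uniform pricing ties the profit to the price, and balance ties the price to the acceptance probabilities. The idea is to show that these three relations hold precisely enough to leave the MO no freedom at order $1/n$.

**Definition 2.** *Consider a sequence of mechanisms, with arbitrary messages and payoffs $u_i$ as above, and an equilibrium of each. It has **uniform prices and vanishing uplift** if*

$$|\pi-\pi^y|\le K/n,\qquad\mathbb E(\pi-\pi^y)=o(1/n),\qquad\mathbb E\sum_i|\tau_i|\to0.$$

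**Theorem 1.** *Assume (A1)–(A4). Suppose that a sequence of equilibria has uniform prices and vanishing uplift, and that $\mathbb E[W^c-W_v(y)]\to0$. Then*

$$n\,\mathbb E(\pi-\pi^c)\to\mu^*:=-A^{-1}\sum_k\lambda_kQ_kh_k,\tag{5}$$

$$m_k(y)\to-\lambda_k\big(h_k+M_kQ_k^\top\mu^*\big),\tag{6}$$

$$\sum_{i\in k}\mathbb E\big[u_i-V_k(v_i-Q_k^\top\pi^c)\big]\to-\lambda_k\,\bar z_k\cdot Q_k^\top\mu^*.\tag{7}$$

*Proof. Part 1.* Put $R=\pi-\pi^c$ and $\mu_n=n\mathbb ER$. Equation (3) at $\pi^c$ gives $\|\pi^y-\pi^c\|_2=o(n^{-1/2})$, and hence $\|R\|_2=o(n^{-1/2})$. Let $\rho_i$ be the true regret at $\pi$. By (3),

$$\sum_i\rho_i\le\big[D_v(\pi)-D_v(\pi^c)\big]+\big[W^c-W_v(y)\big].$$

By Lemma 2(iii), up to an error of $o(1)$ in $L^1$, the first bracket equals

$$R\cdot\Big(nS(\bar\pi)-\sqrt n\,\xi-\sum_iQ_iz_i\Big)+O\big(n|R|(|R|+|\pi^c-\bar\pi|)\big).$$

The vector in large parentheses is $-nAL$, whose $L^2$ norm is $O(\sqrt n)$. The Cauchy–Schwarz inequality now gives $\mathbb E\sum_i\rho_i\to0$.

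*Part 2.* Let $U_i(a)=\mathbb E[u_i\mid v_i=a]$ and $x_i(a)=\mathbb E[y_i\mid v_i=a]$. Values are independent, and type $a'$ can imitate type $a$. Thus

$$U_i(a')\ge U_i(a)+x_i(a)\cdot(a'-a).$$

After a change on a null set, $U_i$ is convex and Lipschitz, with $\nabla U_i=x_i$ almost everywhere. By (1), $\mathbb Ey_i=\mathbb E[\psi_iu_i]$. Substituting $u_i=V_k(v_i-Q_k^\top\pi)-\rho_i+\tau_i$ and applying Lemma 2(iii), we obtain

$$\sum_{i\in k}\mathbb Ey_i=\Theta_k-\lambda_kM_kQ_k^\top\mu_n+\sum_{i\in k}\mathbb E[\psi_i\tau_i]+o(1).\tag{8}$$

We have not yet used the assumption on the uplift.

*Part 3.* The uplift term in (8) tends to zero because $\psi_i$ is bounded. Subtracting Lemma 3 with $s=0$ gives

$$m_k(y)=-\lambda_k\big(h_k+M_kQ_k^\top\mu_n\big)+o(1).$$

Lemma 2(iv) gives $\sum_kQ_km_k(y)=H\mu_n+o(1)$. Therefore $A\mu_n=-\sum_k\lambda_kQ_kh_k+o(1)$, which proves (5) and (6). Part 1 and Lemma 2(iii) give (7). ∎

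### 4.2. Equilibria of regular rules

We now verify the hypotheses of Theorem 1 without restricting the strategies. Comparison with truthful bidding bounds the total regret only by $O(1)$. We first use this comparison to show that the price is spread out, and then repeat it to obtain $o(1)$.

**Theorem 2.** *Assume (A1)–(A4). Every sequence of equilibria of a regular rule satisfies the hypotheses of Theorem 1, and hence (5)–(7). In particular, all equilibria of all rules in Proposition 1 have the same expected prices up to $o(1/n)$, and the same total expected volume and profit of each class up to $o(1)$.*

*Proof.* Reports are independent of $\xi$, so (R1) gives the price conditions of Definition 2. All estimates below are uniform in $i$.

*Part 1.* Let $P_i$ be the convex hull price of the reported market without $i$. It is independent of $(v_i,w_i)$, and balance gives $\mathbb E|P_i|\le K$. Lemma 1(ii) and the Efron–Stein inequality give $\mathbb E|P_i-\mathbb EP_i|^2\le K/n$. By (R1), (R2) and Lemma 1, both $\pi$ and $\pi^y$ are within $K/n$ of $P_i$, whatever $i$ reports. Put

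$$a_i=v_i-Q_i^\top P_i,\qquad b_i=w_i-Q_i^\top P_i,\qquad \varepsilon_i=V_i(a_i)-y_i\cdot a_i\ge0.$$

The equilibrium payoff is at most $y_i\cdot a_i+K/n$. If $|v_i|\le n$, a report $\hat w_i$ within $1/n$ of $v_i$ earns at least $V_i(a_i)-K/n$. Hence

$$\mathbb E[\varepsilon_i\mid v_i]\le K/n\quad\text{when }|v_i|\le n.\tag{9}$$

Let $\delta_i=|y_i-z_k(a_i)|$, where $i\in k$. Then $\delta_i\le K$ and $g_i(a_i)\delta_i\le K\varepsilon_i$. Set $x=n^{-3/5}$, $\eta=n^{-1/5}$ and $\bar g=g_i(v_i-Q_i^\top\mathbb EP_i)$. By (2) and Chebyshev's inequality, each of the events

$$|v_i|>n,\qquad g_i(a_i)\le x,\qquad |g_i(a_i)-\bar g|>\eta/2$$

has probability at most $Kn^{-3/5}$. Outside these events there are two cases.

*Case 1.* If $\bar g\le\eta$, then $\delta_i\le K\varepsilon_i/x$. The event $\bar g\le\eta$ depends only on $v_i$ and has probability at most $K\eta$. By (9), this case contributes at most $K\eta/(nx)$ to $\mathbb E\delta_i$.

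*Case 2.* If $\bar g>\eta$, then $\delta_i\le K\varepsilon_i/\eta$. This case contributes at most $K/(n\eta)$.

We conclude that $\mathbb E\delta_i\le Kn^{-3/5}$.

*Part 2.* Let $\tilde z_i=z_k(v_i-Q_k^\top\pi^y)$. It equals $z_k(a_i)$ unless $g_i(a_i)\le K/n$, which has probability at most $K/n$. The vector $\sum_iQ_i(y_i-\tilde z_i)$ is a subgradient of $D_v$ at $\pi^y$. Strong convexity and Part 1 give $\mathbb E|\pi^y-\pi^c|\le Kn^{-3/5}$. By Lemma 2(i),

$$\sqrt n\,\mathbb E|P_i-\bar\pi-L|\to0.\tag{10}$$

Fix a large constant $K_1$. If $g_i(b_i)\le K_1/n$, then for some $z\ne z'$ and $e=Q_i(z-z')$,

$$|(z-z')\cdot w_i-e\cdot P_i|\le K_1/n.$$

By (A4), $e\neq0$. Given all values and reports, $\sqrt n\,e\cdot L$ is Gaussian with a fixed positive variance. Together with (10), this shows that

$$\mathbb P\big(g_i(b_i)\le K_1/n\big)\to0.\tag{11}$$

*Part 3.* If $g_i(b_i)>K_1/n$, then (R2) and (R3) give $y_i=z_k(b_i)$ and $\tau_i=0$. Since $0\le\tau_i\le C/n$ always, (11) gives $\mathbb E\sum_i\tau_i\to0$.

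Let $F_i$ be the event that $z_k(a_i)\ne z_k(b_i)$ or $\min\{g_i(a_i),g_i(b_i)\}\le K_1/n$. By (2), (11) and Part 1, $\mathbb P(F_i)\to0$.

Suppose $|v_i|\le n$. Outside $F_i$ we have $\varepsilon_i=0$, and by (R2)–(R4) the deviation to $\hat w_i$ leaves the payoff exactly unchanged. On $F_i$, the deviation gains at least $\varepsilon_i-K/n$. The equilibrium condition therefore gives

$$\mathbb E[\varepsilon_i;\,|v_i|\le n]\le K\,\mathbb P(F_i)/n=o(1/n).$$

The types with $|v_i|>n$ also contribute $o(1/n)$. Indeed, $\varepsilon_i\le K(|v_i|+|P_i|)$, and $v_i$ has finite variance and is independent of $P_i$.

The true regret at $\pi^y$ is zero outside $F_i$ and at most $\varepsilon_i+K/n$ on $F_i$. By (3), the sum of these regrets equals $D_v(\pi^y)-W_v(y)$, which is at least $W^c-W_v(y)$. Hence $\mathbb E[W^c-W_v(y)]\to0$. ∎

### 4.3. Comparison with truthful bids

The rules do differ at this precision when the bids are held fixed.

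**Proposition 2.** *Let $T=1$, and let there be one class whose participants each hold one supply block of quantity $-1$. Let $f$ be the density of costs at $\bar\pi$, so that $A=H+f$. The limits of $n\,\mathbb E(\pi-\pi^c)$ are as follows.*

| Rule | Truthful bids | Any equilibrium |
|---|---|---|
| **(SMILP-NoPAB)** | $f/(2AH)$ | $f/(2A^2)$ |
| **(SMILP-NoPRB)** | $-f/(2AH)$ | $f/(2A^2)$ |

*Proof.* The last column is (5) with $h=f/(2A)$.

For truthful bids, let $X=\sum_iy_i^c$. Accepting more than $X$ blocks lowers the price below $\pi^c$ and includes a cost of at least $\pi^c$, which creates a PAB. Accepting fewer than $X$ similarly creates a PRB. The surplus is concave along the merit order, so the two rules accept the cheapest $\lfloor X\rfloor$ and $\lceil X\rceil$ blocks, respectively.

Almost surely, at most one $y_i^c$ is fractional. With $\Pi_i$ as in Lemma 3 and $0\le\theta<1$, we have $y_i^c>\theta$ exactly when the cost of $i$ is below $\Pi_i(-\theta)$. Independence, continuity of the density and Lemma 2(ii) give

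$$\mathbb E(X-\lfloor X\rfloor)=n\int_0^1\mathbb P(\theta<y_i^c<1)\,d\theta\to\int_0^1\frac{f(1-\theta)}{A}\,d\theta=\frac f{2A}.$$

Likewise, $\mathbb E(\lceil X\rceil-X)=n\int_0^1\mathbb P(0<y_i^c\le\theta)\,d\theta\to f/(2A)$. Lemma 2(iv) completes the proof. ∎

In this market, the Turkish rule lowers the expected price below the benchmark on truthful bids. In equilibrium it raises the expected price, by the same leading term as the European rule.

## 5. Market surplus

In this section, each participant holds one supply or demand block, with quantity vector $q_k$. Put $\phi_k=\lambda_kf_k(q_k\cdot\bar\pi)$ and $B=\sum_k\phi_kq_kq_k^\top$. Since $\lambda_kM_k=\phi_k$, we have $A=H+B$. Define

$$\Gamma(s)=\frac12\min_{\mu\in\mathbb R^T}\Big\{\mu^\top H\mu+\sum_k\phi_k(s_k+q_k\cdot\mu)^2\Big\},$$

$$s_k^*=\tfrac12q_k^\top A^{-1}q_k,\qquad\Gamma^*=\Gamma(s^*).$$

The function $\Gamma$ is a positive definite quadratic form, so $\Gamma^*>0$. The minimum is attained at $\mu(s)=-A^{-1}\sum_k\phi_ks_kq_k$, and $\partial_k\Gamma(s)=\phi_k(s_k+q_k\cdot\mu(s))$. Since $\lambda_kh_k=\phi_ks_k^*$, equations (5) and (6) become

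$$\mu^*=\mu(s^*),\qquad m(y)\to-\nabla\Gamma(s^*).\tag{12}$$

**Theorem 3.** *Assume (A1)–(A4) and one block per participant.*

*(i) Every sequence of equilibria with uniform prices and vanishing uplift satisfies*
$$\liminf n\,\mathbb E[W^*-W_v(y)]\ge\Gamma^*.$$

*(ii) Some such sequence, with truthful reports and nonnegative interim payoffs, has limit $\Gamma^*$. Its side payments may have either sign.*

*(iii) Let $\beta>0$ satisfy $B\preceq\beta H$. Let $W^{\mathrm{NoPAB}}$ be the optimal value of the uncapped **(SMILP-NoPAB)** on truthful bids. Then*
$$\limsup n\,\mathbb E[W^*-W^{\mathrm{NoPAB}}]\le(1+\beta)^3\,\Gamma^*.$$

*Proof. Part 1.* Let $y^s$ maximize $W_{v-s/n}$ over binary allocations. Applying (1) to the relaxed and the binary optimal values gives

$$\sum_{i\in k}\mathbb E(y_i^{c,s}-y_i^s)=\mathbb E\Big[\big(W^c(v-s/n)-W^*(v-s/n)\big)\sum_{i\in k}\psi_i\Big]=O(n^{-1/2}).\tag{13}$$

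Here we used Lemma 1(iii) and $\|\sum_{i\in k}\psi_i\|_2=O(\sqrt n)$.

Subtract Lemma 3 at $0$ from Lemma 3 at $s$, and use Lemma 2(iv). This gives $n\mathbb E(\pi^{c,s}-\pi^c)\to\mu(s)$ and, by (13), $m(y^s)\to-\nabla\Gamma(s)$.

Let $X_k=\sum_{i\in k}\mathbb Ey_i^c$. The convex function $\theta\mapsto n\mathbb EW^*(v-\theta s/n)$ has derivative $-s\cdot(X+m(y^{\theta s}))$. The term $s\cdot m(y^{\theta s})$ is monotone in $\theta$ and converges at both ends of $[0,1]$, so it is uniformly bounded. Integration yields

$$n\,\mathbb EW^*(v-s/n)=n\,\mathbb EW^*-s\cdot X+\Gamma(s)+o(1).$$

Any feasible random allocation satisfies $W_{v-s/n}(y)\le W^*(v-s/n)$. Therefore

$$n\,\mathbb E[W^*-W_v(y)]\ge-s\cdot m(y)-\Gamma(s)+o(1),\tag{14}$$

with equality for $y=y^s$. Since $s\cdot\nabla\Gamma(s)=2\Gamma(s)$, we obtain

$$n\,\mathbb E[W^*-W_v(y^s)]\to\Gamma(s).\tag{15}$$

*Part 2.* To prove (i), consider a subsequence on which $n\mathbb E[W^*-W_v(y)]$ is bounded. By Lemma 1(iii), Theorem 1 applies along it. Substituting (12) into (14) with $s=s^*$ gives the bound.

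*Part 3.* To prove (ii), compute $y=y^{s^*}$ from the reports and set $\pi=\pi^y$. As in Part 1 of the proof of Proposition 1, regrets are at most $K/n$. By Lemma 1, $|\pi-\pi^c(w)|\le K/n$, and one report moves $\pi$ by at most $K/n$.

Participant $i\in k$ is accepted above, and rejected below, a threshold $\vartheta_i$ that depends only on $(w_{-i},\xi)$. Above this threshold, the price $\pi_i^+$ also depends only on $(w_{-i},\xi)$. Put $\gamma_i=q_k\cdot\pi_i^+-\vartheta_i$. The regret bound on the two sides of the threshold gives $|\gamma_i|\le K/n$.

For a report $w_i$, pay

$$\tau_i(w_i)=\mathbb E\big[y_i\,(q_k\cdot\pi-\vartheta_i)\big],$$

where the expectation is over $\xi$ and the truthful reports of the others. The interim payoff is then $\mathbb E[y_i(v_i-\vartheta_i)]$. Truthful reporting maximizes it and makes it nonnegative.

It remains to show that these payments vanish. The maximizers are almost surely unique, so $\bar\gamma_k=\mathbb E\gamma_i$ depends only on the class. Since $y_i=z_i$ with probability $1-o(1)$,

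$$\mathbb E|\tau_i-z_i\bar\gamma_k|=o(1/n).$$

By (15) and Lemma 1(iii), the surplus hypothesis of Theorem 1 holds, so (8) is valid. Part 1 and Lemma 2(iv) give $\mu_n\to\mu^*$. Thus (8) reads

$$\sum_{i\in k}\mathbb Ey_i=\Theta_k-\phi_kq_k\cdot\mu^*+n\phi_k\bar\gamma_k+o(1).$$

By Lemma 3 and (13), the same sum equals $\Theta_k-\phi_kq_k\cdot\mu^*+o(1)$. Hence $n\bar\gamma_k\to0$ and $\mathbb E\sum_i|\tau_i|\to0$. Equation (15) gives the limit $\Gamma^*$.

*Part 4.* To prove (iii), take $s_k>s_k^H:=\frac12q_k^\top H^{-1}q_k$. Suppose that the marginal price $\pi$ of $y^s$ lies in a sufficiently small fixed neighborhood of $\bar\pi$, and that $n$ is large. Rejecting an accepted block $i\in k$ then increases $W_{v-s/n}$ by at least

$$-(v_i-s_k/n-q_k\cdot\pi)-s_k/n=q_k\cdot\pi-v_i .$$

By optimality this is nonpositive, so $y^s$ has no PAB.

By Lemmas 1(i) and 2(i), the price leaves that neighborhood with probability $O(n^{-2})$. The penalized solution in the proof of Proposition 1 shows that $W^*-W^{\mathrm{NoPAB}}\le K_0$ always. Using (15) and letting $s\downarrow s^H$, we bound the upper limit by $\Gamma(s^H)$.

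Since $A\preceq(1+\beta)H$, we have $s_k^H\le(1+\beta)s_k^*$. Taking $\mu=0$ gives

$$\Gamma(s^H)\le\tfrac12(1+\beta)^2\sum_k\phi_k(s_k^*)^2.$$

Finally, $H\succeq B/\beta$ and $\min_x\{x^2/\beta+(s+x)^2\}=s^2/(1+\beta)$ give

$$\Gamma^*\ge\frac1{2(1+\beta)}\sum_k\phi_k(s_k^*)^2.$$

The last two inequalities prove (iii). ∎

When the hourly curves provide most of the price response, $\beta$ is small. Every equilibrium with uniform prices and vanishing uplift then loses at least almost as much surplus as the European rule loses on truthful bids. Surplus maximization with make-whole payments is one such design, although it loses nothing on truthful bids.

## 6. Conclusions

In this paper, we compared DAM pricing rules in a large single-zone market with independent private values. The rules can move prices in opposite directions on fixed bids. In equilibrium, all regular rules give the same expected prices up to $o(1/n)$ and the same expected class profits up to $o(1)$. Comparisons on a fixed order book can therefore show transfers between buyers and sellers that do not survive the bidders' response. With one block per participant, uniform prices with vanishing uplift cost at least $(\Gamma^*+o(1))/n$ in surplus, and this constant is sharp.

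Three questions remain open. First, for the uncapped European and Turkish rules with demand blocks or side constraints, Theorem 1 covers equilibria whose surplus loss and uplift vanish. We have not shown that all their equilibria do so. Second, we have not determined the equilibrium surplus of the individual rules at order $1/n$, where they may still differ. Third, the model excludes network constraints, correlated values and strategic choice of quantities.

## Appendix A. Proof of Lemma 2

We use two standard facts on empirical processes (van der Vaart & Wellner, 1996, Sections 2.5, 2.6 and 2.14). The empirical process indexed by intersections of a bounded number of half-spaces is asymptotically equicontinuous in the $L^2$ semimetric. Its supremum has moments of every order that are bounded uniformly in $n$.

*Part 1.* Let $\Phi(\pi)=S(\pi)-\sum_k\lambda_kQ_k\mathbb Ez_k(v-Q_k^\top\pi)$. Let $Z_n(\pi)$ be $\frac1n\sum_k\sum_{i\in k}Q_kz_k(v_i-Q_k^\top\pi)$ minus its mean. The map $\Phi$ is Lipschitz, with $\Phi(\bar\pi)=0$ and $\Phi'(\bar\pi)=A$. The vector $\Phi(\pi)-\xi/\sqrt n-Z_n(\pi)$ is a subgradient of $D_v/n$, so

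$$c|\pi-\pi^c|\le|\Phi(\pi)-\xi/\sqrt n-Z_n(\pi)|.$$

At $\pi=\bar\pi$ this gives $|\pi^c-\bar\pi|\le K|L|$, and $\|L\|_4=O(n^{-1/2})$. At $\pi=\bar\pi+L$ it gives

$$c|\pi^c-\bar\pi-L|\le|\Phi(\bar\pi+L)-AL|+|Z_n(\bar\pi+L)-Z_n(\bar\pi)|.$$

After multiplication by $\sqrt n$, both terms tend to zero in probability, by differentiability and by equicontinuity. Both have bounded fourth moments, so they tend to zero in $L^2$. This proves (i).

*Part 2.* Write $\Pi=\bar\pi+L+r$, where $\|r\|_2=o(n^{-1/2})$. Shifting $\xi$ by $e/\sqrt n$ changes $L$ by $A^{-1}e/n$. It changes the mean of $r$ by $\mathbb E[r(\ell-1)]$, where $\ell$ is the Gaussian likelihood ratio of the shift. Since $\|\ell-1\|_2=O(n^{-1/2})$, this change is $o(1/n)$. This proves (ii).

*Part 3.* We have $|\Delta_i+z_i\cdot R|\le K|R|$. The left side vanishes unless $g_k(v_i-Q_k^\top\bar\pi)\le K(|\pi^c-\bar\pi|+|R|)$.

By (2) and the moment bound above, the number of these margins that are at most $x$ is bounded by $Knx+N$ for all $x$ simultaneously, where $\|N\|_2=O(\sqrt n)$. Therefore

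$$\mathbb E\sum_{i\in k}|\Delta_i+z_i\cdot R|\le K\|R\|_2\big(n\|\pi^c-\bar\pi\|_2+n\|R\|_2+\sqrt n\big)\to0.$$

The centered sums $\sum_{i\in k}(z_i-\bar z_k)$ and $\sum_{i\in k}(\psi_iz_i^\top-M_k)$ have $L^2$ norm $O(\sqrt n)$. Their products with $R$ thus have mean $o(1)$. Since $\psi_i$ is bounded, (iii) follows.

*Part 4.* Balance gives $\sum_kQ_km_k(y)=n\mathbb E[S(\pi^y)-S(\pi^c)]$. By (A2), for all $\pi$ and $\pi'$,

$$|S(\pi)-S(\pi')-H(\pi-\pi')|\le K\big(|\pi-\bar\pi|+|\pi'-\bar\pi|\big)|\pi-\pi'|.$$

The Cauchy–Schwarz inequality and (i) give (iv). ∎

## References

Balder, E. J. (1988). Generalized equilibrium results for games with incomplete information. *Mathematics of Operations Research*, *13*, 265–276.

Bali, V., & Jackson, M. (2002). Asymptotic revenue equivalence in auctions. *Journal of Economic Theory*, *106*, 161–176.

Byers, C., & Eldridge, B. (2023). Auction designs to increase incentive compatibility and reduce self-scheduling in electricity markets. *arXiv:2212.10234*.

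Ceyhan, G., Köksalan, M., & Lokman, B. (2022). Extensions for Benders cuts and new valid inequalities for solving the European day-ahead electricity market clearing problem efficiently. *European Journal of Operational Research*, *300*, 713–726.

Ceyhan, G., Köksalan, M., & Lokman, B. (2026). The efficiency-equity trade-offs in day-ahead electricity market auctions. *Journal of the Operational Research Society*. doi:10.1080/01605682.2026.2703648.

Duggan, J. E., & Sioshansi, R. (2019). Another step towards equilibrium offers in unit commitment auctions with nonconvex costs: Multi-firm oligopolies. *The Energy Journal*, *40*.

Gribik, P. R., Hogan, W. W., & Pope, S. L. (2007). *Market-clearing electricity prices and energy uplift*. Working paper, Cambridge, MA.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, *49*, 263–265.

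Hübner, T. (2026). Why is the European electricity auction often in equilibrium? Duality gaps in partially nonconvex optimization. *arXiv:2503.02464*.

Madani, M., & Van Vyve, M. (2015). Computationally efficient MIP formulation and algorithms for European day-ahead electricity market auctions. *European Journal of Operational Research*, *242*, 580–593.

Martin, A., Müller, J. C., & Pokutta, S. (2014). Strict linear prices in non-convex European day-ahead electricity markets. *Optimization Methods and Software*, *29*, 189–221.

Milgrom, P., & Watt, M. (2026). A Walrasian mechanism with markups for nonconvex markets. *Review of Economic Studies*.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research*, *6*, 58–73.

O'Neill, R. P., Sotkiewicz, P. M., Hobbs, B. F., Rothkopf, M. H., & Stewart, W. R. (2005). Efficient market-clearing prices in markets with nonconvexities. *European Journal of Operational Research*, *164*, 269–285.

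Rustichini, A., Satterthwaite, M. A., & Williams, S. R. (1994). Convergence to efficiency in a simple market with incomplete information. *Econometrica*, *62*, 1041–1063.

Sioshansi, R., & Nicholson, E. (2011). Towards equilibrium offers in unit commitment auctions with nonconvex costs. *Journal of Regulatory Economics*, *40*, 41–61.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.
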